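\documentclass[11pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pat}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Which Bipartite Components of a Hypergraph Can Be Found?\\ A Classification for Bounded Rank}
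\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Macgregor and Sun proved a Cheeger-type inequality for the bipartiteness ratio of a hypergraph, but the eigenvalue in it is $\NP$-hard to compute. We determine what can be guaranteed in polynomial time. Fix finitely many ranks, and a pattern saying how many vertices an edge of each rank may have on each side of a component. Suppose that a hypergraph has a component, of any size, that follows the pattern up to error $\eps$. We show that the smallest bipartiteness ratio that an efficient algorithm can guarantee is one of
\[
\eps,\qquad \sqrt{\eps},\qquad 1/\log(1/\eps),\qquad 1,
\]
up to constants depending on the pattern, and we give a simple rule that decides which. In particular, when all edges are split in the same unequal proportion, the square-root loss known from graphs disappears. The upper bounds are unconditional, and come from one efficiently computable eigenvalue and one randomised sweep-set algorithm. The lower bounds use the $\NP$-hardness of Unique Games and assume $\NP\neq\RP$.
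\end{abstract}

\section{Introduction}

A Cheeger inequality is useful in algorithm design because it turns the existence of a good cluster into a way of finding one. For bipartite structure in graphs this was achieved by Trevisan~\cite{Tre12}: if some pair of vertex sets has bipartiteness ratio $\eps$, however small the sets are, then an eigenvector yields a pair with ratio $O(\sqrt\eps)$. Yoshida~\cite{Yos19} asked for an analogue in hypergraphs. Macgregor and Sun~\cite{MS22} defined the hypergraph bipartiteness ratio $\beta_H$, and related it to the smallest eigenvalue of a non-linear operator. They also showed that no operator with this property has an efficiently computable smallest eigenvalue, unless $\mathsf{P}=\NP$. Accordingly, the output of their diffusion algorithm is not bounded in terms of the best component.

Their hardness proof uses components whose edges are split in arbitrary ways, whereas the components that motivate the problem have more structure. In the two examples with which \cite{MS22} illustrates the weakness of graph reductions, every edge is split $1:(r-1)$ or $r/2:r/2$. In their DBLP experiment, every edge consists of one conference and a varying number of authors. This leads to the question studied here: for which kinds of bipartite component is there an \emph{efficient} Cheeger inequality, and how strong can it be?

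\subsection{Our contribution}

We answer this question for every notion of component that is defined by counting vertices in edges of bounded rank. A \emph{pattern} $\pat$ lists, for each rank, the allowed values of $(|e\cap L|,|e\cap R|)$ for an edge $e$ that touches the component $(L,R)$. The input contains a component in which the edges violating $\pat$ have weight at most $\eps\cdot\vol(L\cup R)$. The goal is to output a pair with small bipartiteness ratio in the sense of~\cite{MS22}; the output need not follow $\pat$. Table~\ref{tab:main} gives the answer, and Theorem~\ref{thm:main} is the formal statement.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Class & Allowed splits of an edge & Example & Guarantee\\
\midrule
I & one proportion for all ranks, not $1:1$ & $1:(r-1)$ with $r\ge3$ & $\Theta(\eps)$\\
II & the proportion $1:1$ for all ranks & graphs; $r/2:r/2$ & $\Theta(\sqrt\eps)$\\
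III & one proportion per rank, not all equal & DBLP & $\Theta(1/\log(1/\eps))$\\
IV & anything else & $1:2$ or $2:1$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\caption{The best polynomial-time guarantee. In classes I--III an allowed edge lies inside $L\cup R$. Constants depend on the pattern. The lower bounds use the hardness of Unique Games and $\NP\ne\RP$.}
\label{tab:main}
\end{table}

First, we define an eigenvalue $\lambda_\pat(H)$ by optimising over reductions of $H$ to a signed graph, and prove a Cheeger inequality for it with the rates in Table~\ref{tab:main}. In class~I the loss is only a constant factor, so these components are easier to find than those of graphs. The reason is geometric. For an unequal split, the vectors that the relaxation assigns to an edge are either close to integral or span at least two dimensions, and then rounding fails only if two independent coordinates are small together.

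Secondly, under the assumptions above, we show that no polynomial-time algorithm improves these rates. If $\NP\ne\coNP$, then no efficiently computable quantity, linear or non-linear, satisfies a stronger inequality either. Class~IV contains problems that are easy when $\eps=0$. For example, suppose that the hypergraph is $3$-uniform and each edge touching the component has one vertex in $L$, one in $R$ and one outside. Then there is a non-zero vector whose sum over every edge vanishes, and the signs of any such vector give a pair with ratio $0$. Nevertheless, for every fixed $\eps>0$ it is hard to get below an absolute constant.

\subsection{Related work}

Non-linear hypergraph Laplacians are studied in~\cite{CLTZ18,Yos19}, and an $O(\log n)$-approximation for the bipartiteness ratio of graphs is given in~\cite{SYY25}. Optimising an eigenvalue over graph reductions is in the spirit of the reweighted eigenvalues used for conductance in~\cite{LTW23}.

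The closest work concerns promise constraint satisfaction, where every variable is assigned and errors are measured against the whole instance. Brakensiek and Guruswami~\cite{BG21} showed how to $2$-colour a hypergraph that has an exact $1$-in-$3$ assignment. Brakensiek, Guruswami and Sandeep~\cite{BGS23} gave a robust version with error $O(\log\log(1/\eps)/\log(1/\eps))$, and our rounding for class~III uses their idea of a random geometric scale. Brakensiek, Ciardo, Guruswami, Potechin and \v{Z}ivn\'y~\cite{BCGPZ26} proved a Unique Games lower bound of $\Omega(1/\log(1/\eps))$ for $1$-in-$3$ with negated variables, which corresponds to one of our class~III patterns. Chains of geometrically growing biases appear earlier in~\cite{GZ12}. These results do not address components of small volume, nor edges that leave the component.

Our reduction uses the dictatorship tests of~\cite{KKMO07,Rag08}. Their usual analysis has additive errors, which say nothing about a small component; for another ratio objective, Bhaskara et al.~\cite{BCMV12} reduced from a special ratio version of Unique Games. We control small components by hypercontractivity, and return to ordinary Unique Games by a recursion like Trevisan's~\cite{Tre12}. The hardness of Unique Games was conjectured by Khot~\cite{Kho02}, and a proof appears in the recent preprint~\cite{OAI26}. A reader who prefers may treat it as an assumption, since only our lower bounds use it.

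\subsection{Organisation}

Section~\ref{sec:prelim} fixes notation and states the results that we cite. Section~\ref{sec:alg} presents the eigenvalue, the algorithm and the main theorem. We analyse the algorithm in Section~\ref{sec:analysis} and prove the lower bounds in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Hypergraphs.}
Let $H=(V,E,w)$ have positive rational weights and no isolated vertices. The rank of an edge is its size. We write $d(v)=\sum_{e\ni v}w(e)$ and $\vol(S)=\sum_{v\in S}d(v)$. A pair of disjoint sets $(L,R)$, not both empty, is identified with the labelling $x=\one_L-\one_R\in\{0,\pm1\}^V$. The \emph{cost} of an edge $e$ is $|\max_{v\in e}x(v)+\min_{v\in e}x(v)|$. It is $0$ if $e$ misses $L\cup R$ or meets both sides, and is $1$ or $2$ otherwise. The bipartiteness ratio of~\cite{MS22} is
\[
\beta_H(L,R)\triangleq\frac{\sum_{e\in E}w(e)\,\bigl|\max_{v\in e}x(v)+\min_{v\in e}x(v)\bigr|}{\vol(L\cup R)},
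\]
and we let $\beta_H$ be its minimum over all pairs. We do not require $L\cup R=V$.

\paragraph{Patterns.}
A \emph{pattern} $\pat$ consists of a finite non-empty set of ranks $k\ge2$ and, for each of them, a non-empty set $\pat_k$ of pairs of positive integers $(a,b)$ with $a+b\le k$. We write $r$ for the largest rank, and only consider hypergraphs whose ranks occur in $\pat$. A vector $y\in\{0,\pm1\}^k$ is \emph{good} if its numbers of entries $+1$ and $-1$ form a pair in $\pat_k$. It is \emph{bad} if it is neither good nor zero. Let
\[
\beta^\pat_H(L,R)\triangleq\frac{w(\{e : x|_e\text{ is bad}\})}{\vol(L\cup R)},
\]
and let $\beta_H^\pat$ be its minimum. Note that $\beta_H\le2\beta^\pat_H\le 2$.

We call $\pat$ \emph{rigid} if every $\pat_k$ is a single pair $(a_k,k-a_k)$. The class of $\pat$ and its rate $g_\pat$ are defined as follows.
\begin{itemize}\itemsep -2pt
\item Class I: $\pat$ is rigid, and all $a_k/k$ equal some $\theta\ne1/2$. Here $g_\pat(\eps)=\eps$.
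\item Class II: $\pat$ is rigid, and all $a_k/k$ equal $1/2$. Here $g_\pat(\eps)=\sqrt\eps$.
\item Class III: $\pat$ is rigid, and the $a_k/k$ are not all equal. Here $g_\pat(\eps)=1/\log_2(2/\eps)$ and $g_\pat(0)=0$.
\item Class IV: $\pat$ is not rigid. Here $g_\pat(\eps)=1$.
\end{itemize}
Unless stated otherwise, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\pat$.

\paragraph{Product spaces.}
Let $\Sigma$ be a finite probability space and $f:\Sigma^n\to[0,1]$. The influence $\Inf_\ell(f)$ is the expected variance of $f$ in coordinate $\ell$; it is convex in $f$ and at most $1$. The operator $T_{1-\gamma}$ averages $f$ over resampling each coordinate with probability $\gamma\in(0,1)$. We use two standard facts~\cite[Chapters 8 and 10]{OD14}:
\begin{equation}\label{eq:standard}
\sum_\ell\Inf_\ell(T_{1-\gamma}f)\le\frac{\E f}{\gamma},\qquad \|T_{1-\gamma}f\|_2\le\|f\|_q\le(\E f)^{1/q},
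\end{equation}
where $q<2$ depends only on $\Sigma$ and $\gamma$. Every function $h$ on $\Sigma^n$ is a multilinear polynomial in mean-zero functions of the single coordinates. We write $\tilde h$ for this polynomial evaluated at centred Gaussians with the same covariances.

\begin{lemma}[Invariance principle \cite{MOO10,IM12}]\label{lem:inv}
Fix $\Sigma$, numbers $\gamma,\eta>0$ and a Lipschitz function $\Psi:\R^m\to\R$. There is $\vartheta>0$, independent of $n$, with the following property. If $f_1,\dots,f_m:\Sigma^n\to[0,1]$ and all influences of the functions $h_j=T_{1-\gamma}f_j$ are at most $\vartheta$, then $|\E\Psi(h_1,\dots,h_m)-\E\Psi(\tilde h_1,\dots,\tilde h_m)|\le\eta$.
\end{lemma}

\paragraph{Gaussian vectors.}
The \emph{correlation} of two jointly Gaussian vectors is the largest correlation between a linear function of one and a linear function of the other. The next lemma is a special case of \cite[Theorem 1]{CDP15}. Its hypotheses are preserved under taking independent copies.

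\begin{lemma}\label{lem:gauss}
Let $Z_1,\dots,Z_m$ be centred jointly Gaussian vectors, and let $f_1,\dots,f_m$ be measurable with values in $[0,1]$. Write $\E f_i$ for $\E f_i(Z_i)$.
\begin{enumerate}\itemsep -2pt
\item If $Z_1,Z_2$ have correlation at most $\rho$, then for every $\eta>0$,
\[
\E f_1(Z_1)f_2(Z_2)\le(\E f_1)^{1/(1+\eta)}(\E f_2)^{1/(1+\rho^2/\eta)}.
\]
\item If each $Z_i$ is standard and the joint covariance matrix is at least $\Lambda I$, where $0<\Lambda\le1$, then $\E\prod_if_i(Z_i)\ge\prod_i(\E f_i)^{1/\Lambda}$.
\end{enumerate}
\end{lemma}

\paragraph{Unique Games.}
A unique game is a probability distribution over constraints $(u,v,\pi)$, where $u$ and $v$ come from two disjoint vertex sets and $\pi$ is a permutation of $[n]$. An assignment $\ell$ satisfies the constraint if $\ell(v)=\pi(\ell(u))$. The value of the game is the largest weight satisfied by an assignment.

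\begin{theorem}[\cite{OAI26}, conjectured in \cite{Kho02}]\label{thm:ug}
For every $\zeta\in(0,1/2)$ there is $n$ such that it is $\NP$-hard to distinguish unique games over $[n]$ of value at least $1-\zeta$ from those of value at most $\zeta$.
\end{theorem}

\section{The eigenvalue and the algorithm}\label{sec:alg}

We first define the eigenvalue and express it as a semidefinite program. We then describe the rounding algorithm and state the main result.

\subsection{The best graph reduction}

The reductions discussed in \cite{MS22} replace every edge by the same graph. We instead let each edge choose its own signed graph, on two copies of its vertices. For a labelling $y$ of a set $S$, let $\chi(y)\in\{0,1\}^{S\times\{+,-\}}$ have entry $1$ at $(v,\pm)$ exactly when $y(v)=\pm1$. A \emph{reduction} of $H$ is a matrix $M=\sum_ew(e)M_e$, where $M_e$ is symmetric, is supported on the indices $e\times\{+,-\}$, and satisfies
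\[
\chi(y)^\intercal M_e\,\chi(y)\le\one[y\text{ is bad}]\qquad\text{for all }y\in\{0,\pm1\}^e .
\]
Let $D$ be the diagonal matrix with entry $d(v)$ at $(v,+)$ and $(v,-)$, and define
\[
\lambda_\pat(H)\triangleq\sup_M\ \lambda_{\min}\bigl(D^{-1/2}MD^{-1/2}\bigr).
\]
To compute it, we use a program whose variables are a matrix $X\succeq0$ indexed by $V\times\{+,-\}$ and, for each edge, a non-negative measure $\nu_e$ on $\{0,\pm1\}^e\setminus\{0\}$. Write $m(v)=X_{v+,v+}+X_{v-,v-}$, and let $\eps_e$ be the $\nu_e$-measure of the bad vectors. The program is
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{minimise}\quad&\textstyle\sum_ew(e)\eps_e\\
\text{subject to}\quad&\textstyle\sum_vd(v)m(v)=1,\\
&\textstyle X|_e=\sum_y\nu_e(y)\chi(y)\chi(y)^\intercal\qquad\text{for all }e\in E,
\end{aligned}
\end{equation}
where $X|_e$ is the principal submatrix on $e\times\{+,-\}$.

\begin{lemma}\label{lem:dual}
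The optimum of \eqref{eq:sdp} is $\lambda_\pat(H)$, and $0\le\lambda_\pat(H)\le\beta_H^\pat$.
\end{lemma}
\begin{proof}
The smallest eigenvalue of $D^{-1/2}MD^{-1/2}$ is the minimum of $\langle M,X\rangle$ over the compact convex set $\{X\succeq0:\langle D,X\rangle=1\}$. By the minimax theorem we may exchange this minimum with the supremum over $M$. By linear programming duality, $\sup_{M_e}\langle M_e,X\rangle$ is the least $\eps_e$ over all $\nu_e$ consistent with $X|_e$, and is infinite if there is none. This proves the first claim. For the second, a pair $(L,R)$ gives the feasible point $X=\chi(x)\chi(x)^\intercal/\vol(L\cup R)$ of value $\beta^\pat_H(L,R)$.
\end{proof}

The program can be solved to additive error $\eps$ in time polynomial in the input size and $\log(1/\eps)$. As usual, we suppress the numerical precision of the rounding step.

\subsection{The algorithm and the main result}

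Let $\pat$ be rigid, and let $X$ be the Gram matrix of vectors $u_{v+},u_{v-}$. We think of $m(v)$ as the extent to which $v$ belongs to the component. When $m(v)>0$, define
\[
\pi_v\triangleq\frac{\|u_{v+}\|^2}{m(v)},\qquad z_v\triangleq\frac{(1-\pi_v)u_{v+}-\pi_vu_{v-}}{\sqrt{m(v)}} .
\]
The number $\pi_v$ is the preference of $v$ for $L$, and the vector $z_v$ describes the fluctuation around it. Algorithm~\ref{alg:main} selects vertices by sweeping over $m$, and chooses their sides using $\pi$ and $z$.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Hypergraph $H$ and $\eps\in(0,1]$ with $\lambda_\pat(H)\le\eps$}
\Output{Sets $L$ and $R$}
Compute a solution of \eqref{eq:sdp} of value at most $2\eps$\\
\eIf{$\pat$ is in class I or II}{
Let $\theta$ be the common value of $a_k/k$, and draw $\omega$ uniformly from $[1,2]$}{
Let $\theta:=1/2$ and $J:=\lceil\frac14\log_2(2/\eps)\rceil$, and draw $\omega$ uniformly from $\{2^{-1},\dots,2^{-J}\}$}
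Draw a standard Gaussian vector $G$\\
Set $Y_v:=\omega(\pi_v-\theta)+\langle G,z_v\rangle$ for every $v$ with $m(v)>0$\\
For $t\ge0$, set $L_t:=\{v:m(v)>t,\ Y_v>0\}$ and $R_t:=\{v:m(v)>t,\ Y_v\le0\}$\\
\Return the pair $(L_t,R_t)\ne(\emptyset,\emptyset)$ with the smallest $\beta_H(L_t,R_t)$
\caption{\textsc{PatternSweep}}\label{alg:main}
\end{algorithm}

\begin{theorem}[Main Result]\label{thm:main}
For every pattern $\pat$ there are constants $C,c>0$ such that the following statements hold. The second and third rely on Theorem~\ref{thm:ug}.
\begin{enumerate}
\item Every hypergraph $H$ with ranks in $\pat$ satisfies
\[
\lambda_\pat(H)\le\beta^\pat_H\qquad\text{and}\qquad\beta_H\le C\cdot g_\pat(\lambda_\pat(H)).
\]
Given $H$ and $\eps\in(0,1]$ with $\lambda_\pat(H)\le\eps$, a randomised polynomial-time algorithm finds, with probability at least $1/2$, a pair with $\beta_H(L,R)\le C\cdot g_\pat(\eps)$.
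\item Fix a rational $\eps\in(0,1/2]$. Unless $\NP=\RP$, no randomised polynomial-time algorithm finds, with probability at least $1/2$, a pair with $\beta_H(L,R)\le c\cdot g_\pat(\eps)$ in every $H$ with $\beta^\pat_H\le\eps$.
\item Fix a rational $\eps\in(0,1/2]$. Unless $\NP=\coNP$, no deterministic polynomial-time algorithm accepts every $H$ with $\beta^\pat_H\le\eps$ and rejects every $H$ with $\beta_H>c\cdot g_\pat(\eps)$.
\end{enumerate}
\end{theorem}

\section{Analysis of Algorithm~\ref{alg:main}}\label{sec:analysis}

In this section $\pat$ is rigid. We first bound the probability that a single edge is rounded badly, and then analyse the sweep sets. Let $\mu_e$ be the $\nu_e$-measure of the good vectors. Since good vectors have no zero entries,
\begin{equation}\label{eq:mass}
\mu_e\le m(v)\le\mu_e+\eps_e\qquad\text{for all }v\in e.
\end{equation}

\subsection{Rounding a single edge}

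We call an edge $e$ with $\mu_e>0$ \emph{one-sided} if $Y_v>0$ for all $v\in e$, or $Y_v\le0$ for all $v\in e$.

\begin{lemma}\label{lem:edge}
Let $\mu_e>0$ and $\delta=\eps_e/\mu_e$. The probability that $e$ is one-sided is $O(\delta)$ in class~I, $O(\sqrt\delta)$ in class~II, and $O(1/J+2^J\sqrt\delta)$ in class~III.
\end{lemma}

\begin{proof}
We may assume $\delta\le1$. Draw a good vector with probability proportional to $\nu_e$, and let $\xi\in\{0,1\}^e$ indicate its entries $+1$. Let $\bar\xi=\E\xi$, let $\xi^*$ be the most likely value of $\xi$, and put $\sigma^2=\Pr[\xi\ne\xi^*]$. Two independent copies of $\xi$ differ with probability at least $\sigma^2$, and then they differ in at least two places. Hence
\begin{equation}\label{eq:var}
\sigma^2\le\E\|\xi-\bar\xi\|^2\le r\sigma^2,\qquad|\bar\xi_v-\xi^*_v|\le\sigma^2 .
\end{equation}

The distribution of $Y=(Y_v)_{v\in e}$ depends only on $X|_e$. We may therefore take $u_{v\pm}$ to be the function $\one[y_v=\pm1]$ in $L^2(\nu_e)$, regard this space as a subspace of $\R^{3^r}$, and take $G\in\R^{3^r}$. Define the error-free vectors
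\[
z_v^\circ(y)=\one[y\text{ is good}]\cdot(\one[y_v=1]-\bar\xi_v)/\sqrt{\mu_e}.
\]
Their Gram matrix is the covariance matrix of $\xi$, and $\sum_{v\in e}z^\circ_v=0$. We have $|\pi_v-\bar\xi_v|\le\delta$. Together with \eqref{eq:mass}, this shows that $|z_v-z_v^\circ|$ is at most $2\delta/\sqrt{\mu_e}$ on good vectors and at most $1/\sqrt{\mu_e}$ on bad ones. Thus
\begin{equation}\label{eq:close}
|\pi_v-\bar\xi_v|\le\delta,\qquad\|z_v-z_v^\circ\|\le3\sqrt\delta .
\end{equation}
Finally, if $e$ is one-sided then
\begin{equation}\label{eq:onesided}
\|Y\|\le\sum_{v\in e}|Y_v|=\Bigl|\sum_{v\in e}Y_v\Bigr| .
\end{equation}

\emph{Classes I and II.} Let $G'=(\omega,G)$. Then $Y=WG'$, where $W$ has rows $(\pi_v-\theta,z_v)$. Let $W^\circ$ have rows $(\bar\xi_v-\theta,z^\circ_v)$. The rows of $W^\circ$ sum to zero, and $\|W-W^\circ\|=O(\sqrt\delta)$. By \eqref{eq:onesided}, if $e$ is one-sided then $G'$ lies in the cone
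\[
\mathcal C=\{g:\|W^\circ g\|\le C_1\sqrt\delta\,\|g\|\}
\]
for a constant $C_1$. The density of $G'$ is at most a constant times the standard Gaussian density, so it suffices to bound Gaussian measures.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $W^\circ$. On the unit sphere of $\R^{1+3^r}$, any one or two orthonormal coordinates have bounded joint density. So the Gaussian measure of $\mathcal C$ is both $O(\sqrt\delta/s_1)$ and $O(\delta/(s_1s_2))$. With $f=\xi-\theta\one$ we have $W^\circ(W^\circ)^\intercal=\E ff^\intercal$, and always $\|f\|^2=|e|\theta(1-\theta)\ge1/2$. Hence $s_1=\Omega(1)$, which proves the claim for class~II.

In class~I, no two possible values of $f$ are parallel. Indeed, they have equal length, and $f'=-f$ would give $\xi+\xi'=2\theta\one$, although $2\theta$ is not an integer. There are finitely many possible values, so every line through the origin is at distance $\Omega(1)$ from all but at most one of them. Now $\sum_{i\ge2}s_i^2$ is the expected squared distance of $f$ from the line spanned by a top eigenvector of $\E ff^\intercal$. Therefore $s_2=\Omega(\sigma)$, and $\mathcal C$ has measure $O(\min\{1,\delta/\sigma\})$.

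This bound is weak when $\sigma$ is small, but in that case $G'$ must be long. If $\sigma$ is below a suitable constant, then $\|\bar\xi-\theta\one\|\ge1/2$ by \eqref{eq:var}, and so $G'\in\mathcal C$ implies
\[
\tfrac12\le\omega\|\bar\xi-\theta\one\|\le\|W^\circ G'\|+\sqrt r\,\sigma\|G\|=O(\sigma+\sqrt\delta)\,\|G'\| .
\]
Thus $\|G'\|=\Omega(1/(\sigma+\sqrt\delta))$. This also holds for larger $\sigma$, because $\|G'\|\ge1$. The length and direction of a standard Gaussian vector are independent. Applying Markov's inequality to the squared length, we find that $e$ is one-sided with probability
\[
O\bigl(\min\{1,\delta/\sigma\}\cdot(\sigma+\sqrt\delta)^2\bigr).
\]
This is $O(\delta)$ both when $\sigma\le\sqrt\delta$ and when $\sqrt\delta<\sigma\le1$.

\emph{Class III.} We may assume $\sqrt\delta\le2^{-J}$, so that $\sqrt\delta\le\omega$. Fix $\omega$, and let $p(\omega)$ be the probability that $e$ is one-sided. We claim that
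\begin{equation}\label{eq:two}
p(\omega)=O\bigl((\sigma^2+\delta)/\omega^2\bigr)\qquad\text{and}\qquad p(\omega)=O(\omega/\sigma).
\end{equation}
For the first bound we may assume $\sigma^2+\delta\le1/4$, so that $|\pi_v-\xi^*_v|\le1/4$. Then the signs of $Y$ follow $\xi^*$, and $e$ is not one-sided, unless $|\langle G,z_v\rangle|\ge\omega/4$ for some $v\in e$. Since $\|z_v\|^2=O(\sigma^2+\delta)$, Chebyshev's inequality gives the bound. For the second, choose $v$ with $\|z_v^\circ\|\ge\sigma/\sqrt r$. If $e$ is one-sided, then \eqref{eq:close} and \eqref{eq:onesided} give $|\langle G,z_v^\circ\rangle|=O(\max\{\omega,\sqrt\delta\|G\|\})$. This has probability $O((\omega+\sqrt\delta)/\sigma)=O(\omega/\sigma)$.

If $\sigma\le\sqrt\delta$, the first bound is $O(4^J\delta)=O(2^J\sqrt\delta)$. Otherwise $p(\omega)=O(\min\{\sigma^2/\omega^2,\omega/\sigma\})$. The sum of this over all powers of two is $O(1)$, so its average over the $J$ values of $\omega$ is $O(1/J)$.
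\end{proof}

\subsection{The Cheeger-type inequality}

\begin{proof}[Proof of the first statement of Theorem~\ref{thm:main}]
The inequality $\lambda_\pat(H)\le\beta_H^\pat$ is in Lemma~\ref{lem:dual}. In class~IV we output a single vertex, which has ratio $1$. Otherwise we run Algorithm~\ref{alg:main}. Let $\cost(t)$ be the numerator of $\beta_H(L_t,R_t)$. By \eqref{eq:mass}, an edge lies inside $L_t\cup R_t$ when $t<\mu_e$ and misses it when $t\ge\mu_e+\eps_e$. Hence
\[
\int_0^\infty\cost(t)\,\mathrm dt\le2\sum_ew(e)\eps_e+2\sum_{e\text{ one-sided}}w(e)\mu_e,\qquad\int_0^\infty\vol(L_t\cup R_t)\,\mathrm dt=1 .
\]
So the ratio of the output is at most the first integral. We have $\sum_ew(e)\eps_e\le2\eps$ and $\sum_ew(e)\mu_e\le1$, and therefore $\sum_ew(e)\sqrt{\mu_e\eps_e}\le\sqrt{2\eps}$ by the Cauchy--Schwarz inequality. By Lemma~\ref{lem:edge}, the expectation of the first integral is $O(\eps)$ in class~I, $O(\sqrt\eps)$ in class~II, and $O(1/J+\eps^{1/4})$ in class~III. In each case this is $O(g_\pat(\eps))$, and Markov's inequality gives the algorithmic claim. The bound on $\beta_H$ follows by taking $\eps=\lambda_\pat(H)$, or by letting $\eps\to0$ if $\lambda_\pat(H)=0$.
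\end{proof}

\begin{remark}
Lemma~\ref{lem:edge} also applies when every vertex must be labelled. Let $\pat$ be rigid, and suppose that some partition of $V$ makes a $1-\eps$ fraction of the edge weight good. Replacing the normalisation in \eqref{eq:sdp} by $m(v)=1$ for all $v$, the same calculation gives a $2$-colouring in which an $O(g_\pat(\eps))$ fraction is monochromatic. The class~III rounding works for every rigid pattern, and it respects negated variables, since $u_{\bar v\pm}=u_{v\mp}$ gives $Y_{\bar v}=-Y_v$. For $1$-in-$3$ versus not-all-equal with negations, it therefore removes the $\log\log(1/\eps)$ factor in \cite{BGS23} and matches the lower bound of \cite{BCGPZ26}.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We first reduce the lower bounds to a question about labellings of Gaussian space, and then answer that question for each class.

\subsection{From models to hardness}

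A \emph{model} has a finite set of \emph{types} and a finite list of \emph{model edges}. Each type $\tau$ has a distribution $\cD_\tau$ on $\{0,\pm1\}$ that is not a point mass. Each model edge $e$ has a weight $w(e)>0$, a rank $k$ of $\pat$, types $\tau_1,\dots,\tau_k$ at its positions, and a distribution $\cD_e$ on $\{0,\pm1\}^k$ with marginals $\cD_{\tau_i}$. Types may repeat, and all numbers are rational. The degree $d(\tau)>0$ is the total weight of the positions of type $\tau$. The \emph{planted value} of the model is
\[
\frac{1}{V_0}\sum_ew(e)\Pr_{y\sim\cD_e}[y\text{ is bad}],\qquad\text{where } V_0=\sum_\tau d(\tau)\Pr_{y\sim\cD_\tau}[y\ne0].
\]

For each type, let $\psi_\tau$ be a vector of functions forming an orthonormal basis of the mean-zero functions in $L^2(\cD_\tau)$. For a model edge $e$, let $(Z_1,\dots,Z_k)$ consist of $n$ independent copies of the centred Gaussian vector with the same covariances as $(\psi_{\tau_1}(y_1),\dots,\psi_{\tau_k}(y_k))$ for $y\sim\cD_e$. Correlations between positions always refer to the $Z_i$.

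A \emph{Gaussian labelling} consists of a number $n$ and, for each type, a measurable map $F_\tau$ whose values are distributions on $\{0,\pm1\}$. Given $(Z_1,\dots,Z_k)$, the positions of $e$ receive independent labels $x_i\sim F_{\tau_i}(Z_i)$. We write $\cost_e=\E|\max_ix_i+\min_ix_i|$. The \emph{density} $\alpha_\tau$ is the probability that a position of type $\tau$ receives a non-zero label. The model is \emph{$s$-sound} if every Gaussian labelling satisfies
\[
\sum_ew(e)\cost_e\ge s\sum_\tau d(\tau)\alpha_\tau .
\]
An edge with exactly one non-zero label has cost $1$. Hence any random labels satisfy
\begin{equation}\label{eq:lonely}
\E\bigl|\max_ix_i+\min_ix_i\bigr|\ge\sum_i\Pr[x_i\ne0]-\sum_{i\ne j}\Pr[x_i\ne0,\ x_j\ne0].
\end{equation}

\begin{proposition}\label{prop:hard}
Let $\eps,s\in(0,1]$. If there is an $s$-sound model with planted value at most $\eps/2$, then the second and third statements of Theorem~\ref{thm:main} hold for $\eps$, with $s/4$ in place of $c\cdot g_\pat(\eps)$.
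\end{proposition}

In this subsection, constants may depend on the model, $\eps$ and $s$, but not on the unique game or its alphabet. Scale the weights so that $\sum_ew(e)=1$. Fix a rational $0<\gamma\le\eps V_0/(4r)$ and an integer $N\ge8r^2/s$.

Given a unique game $\cU$ over $[n]$, we build a hypergraph $H(\cU)$. Its vertices are the tuples $(v,\tau,z,\iota)$, where $v$ is the right endpoint of some constraint, $\tau$ is a type, $z\in(\operatorname{supp}\cD_\tau)^n$ and $\iota\in[N]$. The weight of an edge is the probability that the following experiment produces it.
\begin{enumerate}\itemsep -2pt
\item Draw a model edge $e$ with probability $w(e)$, and let $\tau_1,\dots,\tau_k$ be its types.
\item Let $u$ be the left endpoint of a random constraint. Draw $k$ independent constraints $(u,v_i,\pi_i)$ conditioned on $u$.
\item For each $\ell\in[n]$ independently, draw $(y_1(\ell),\dots,y_k(\ell))\sim\cD_e$.
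\item Independently for each $i$ and $\ell$, let $z_i(\pi_i(\ell))$ be $y_i(\ell)$ with probability $1-\gamma$, and a fresh sample from $\cD_{\tau_i}$ otherwise.
\item Draw distinct $\iota_1,\dots,\iota_k\in[N]$ uniformly, and output $\{(v_i,\tau_i,z_i,\iota_i):i\le k\}$.
\end{enumerate}
The last step ensures that the edge has rank exactly $k$. For fixed $n$ the construction takes polynomial time.

\begin{lemma}\label{lem:complete}
If $\cU$ has value at least $1-\gamma$, then $\beta^\pat_{H(\cU)}\le\eps$.
\end{lemma}
\begin{proof}
Take an optimal assignment $\ell$, and set $x(v,\tau,z,\iota)=z(\ell(v))$. The support of $x$ has volume $V_0$. Except with probability $2r\gamma$, the labels of a random edge are $(y_i(\ell(u)))_{i\le k}$, and this vector has distribution $\cD_e$. So the bad edges have weight at most $\eps V_0/2+2r\gamma\le\eps V_0$.
\end{proof}

A small component of $H(\cU)$ can only carry information about a small part of the game. We therefore define a \emph{$\kappa$-piece} of $\cU$ to be a non-empty set $S$ of non-isolated vertices with an assignment to $S$, such that the satisfied constraints inside $S$ have at least $\kappa$ times the weight of all constraints touching $S$.

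\begin{lemma}\label{lem:piece}
There is a constant $\kappa>0$ such that, from any pair with $\beta_{H(\cU)}(L,R)\le s/4$, one can compute a $\kappa$-piece of $\cU$ in polynomial time.
\end{lemma}
\begin{proof}
Let $x=\one_L-\one_R$ and $Q=\vol(L\cup R)$. Modify the last step of the experiment so that the $\iota_i$ are independent. Given $e$, a collision has probability at most $r^2/(2N)$ and is independent of the vertex in any one position. The cost is at most twice the number of non-zero labels. So the expected cost in the modified experiment is at most $sQ/4+r^2Q/N\le3sQ/8$.

For $\sigma\in\{\pm1\}$, define functions on the product space $\cD_\tau^n$ by
\[
f^\sigma_{v,\tau}(z)=\Pr_\iota[x(v,\tau,z,\iota)=\sigma],\qquad
f^\sigma_{u,\tau}(y)=\mathop{\E}_{(v,\pi)\mid u}f^\sigma_{v,\tau}(y\circ\pi^{-1}),\qquad
h^\sigma_{u,\tau}=T_{1-\gamma}f^\sigma_{u,\tau}.
\]
Given $u$, $e$ and the $y_i$, the labels are independent, and the $i$th one equals $\sigma$ with probability $h^\sigma_{u,\tau_i}(y_i)$. Let $\cost(u)$ be the expected cost given $u$. Put $\alpha_{u,\tau}=\sum_\sigma\E f^\sigma_{u,\tau}$ and $Q_u=\sum_\tau d(\tau)\alpha_{u,\tau}$, so that $\E Q_u=Q$ and $Q_u\le r$.

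We claim that there is a constant $\vartheta>0$ such that
\begin{equation}\label{eq:claim}
\cost(u)\ge sQ_u/2\qquad\text{whenever all influences of all }h^\sigma_{u,\tau}\text{ are at most }\vartheta.
\end{equation}
Let $\alpha=\max_\tau\alpha_{u,\tau}$, and note that $Q_u=\Omega(\alpha)$. By the Cauchy--Schwarz inequality and \eqref{eq:standard}, two given positions are both non-zero with probability at most $\alpha^{2/q}$, where $q<2$ is a constant. So \eqref{eq:lonely} gives $\cost(u)\ge Q_u-r^2\alpha^{2/q}$, which proves \eqref{eq:claim} when $\alpha$ is below some constant $\alpha^*>0$.

When $\alpha\ge\alpha^*$, define a Gaussian labelling by projecting $(\tilde h^{+1}_{u,\tau},\tilde h^{-1}_{u,\tau})$ to the nearest point of the triangle $\{(p,p'):p,p'\ge0,\ p+p'\le1\}$, and using the result as the probabilities of $+1$ and $-1$. The expected cost of an edge and the probability of a non-zero label are Lipschitz functions of the values before projection. We apply Lemma~\ref{lem:inv} on each space $\cD_e$ and use soundness, obtaining $\cost(u)\ge sQ_u-O(\eta)$. Since $Q_u=\Omega(\alpha^*)$, a small enough constant $\eta$ gives \eqref{eq:claim}.

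Let $U^*$ be the set of $u$ for which some $h^\sigma_{u,\tau}$ has a coordinate $\ell(u)$ of influence greater than $\vartheta$. By \eqref{eq:claim}, the vertices outside $U^*$ contribute at most $3Q/4$ to $\E Q_u$. Hence
\begin{equation}\label{eq:ustar}
\Pr[u\in U^*]\ge Q/(4r)>0.
\end{equation}
Let $I_v$ be the set of coordinates with influence at least $\vartheta/2$ on some $T_{1-\gamma}f^\sigma_{v,\tau}$. By \eqref{eq:standard},
\[
|I_v|\le\frac{2}{\gamma\vartheta}\sum_{\tau,\sigma}\E f^\sigma_{v,\tau}.
\]
Thus $|I_v|=O(1)$ for every $v$, and $\E|I_v|=O(Q)$. Let $S=U^*\cup\{v:I_v\ne\emptyset\}$. By \eqref{eq:ustar}, the constraints touching $S$ have weight $O(\Pr[u\in U^*])$.

For $u\in U^*$, convexity of influences shows that $\pi(\ell(u))\in I_v$ with probability at least $\vartheta/2$ over the constraints at $u$. Assign $\ell(u)$ to each $u\in U^*$, and assign to each $v\in S$ the element of $I_v$ that satisfies the most weight. The satisfied weight is $\Omega(\Pr[u\in U^*])$, as required.
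\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Apply Theorem~\ref{thm:ug} with $\zeta<\min\{\gamma,\kappa\}/2$. Call a subset of the constraints a \emph{large subgame} if it has more than half of the weight, and renormalise its weights. If the game has value at least $1-\zeta$, then every large subgame $\cU$ has value at least $1-2\zeta$, and so $\beta^\pat_{H(\cU)}\le\eps$ by Lemma~\ref{lem:complete}.

Consider the following process. While the remaining subgame is large, take a $\kappa$-piece of it and delete all constraints touching the piece. The pieces are disjoint. So if the process runs until the subgame is no longer large, their assignments together satisfy weight at least $\kappa/2>\zeta$.

Suppose that an algorithm as in the second statement exists. Its output can be checked, so we can amplify its success probability by repetition. With Lemma~\ref{lem:piece}, it completes the process with high probability on games of value at least $1-\zeta$. The process cannot be completed on games of value at most $\zeta$. Hence $\NP=\RP$.

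Suppose that an algorithm as in the third statement exists. A game of value at most $\zeta$ has a large subgame $\cU$ without a $\kappa$-piece, since otherwise the process could be completed. By Lemma~\ref{lem:piece}, $\beta_{H(\cU)}>s/4$, and so $H(\cU)$ is rejected. For a game of value at least $1-\zeta$, no large subgame is rejected. A rejected large subgame is therefore an efficiently checkable witness of small value, and $\NP=\coNP$.
\end{proof}

\subsection{Models for classes I, II and IV}

From now on, constants again depend only on $\pat$. We start with two bounds that hold for every Gaussian labelling.

\begin{lemma}\label{lem:iso}
Let $e$ be a model edge with types $\tau_1,\dots,\tau_k$.
\begin{enumerate}\itemsep -2pt
\item For every $\rho\in(0,1)$ there is $\alpha_0=\alpha_0(\rho,r)\in(0,1)$ with the following property. If any two positions of $e$ have correlation at most $\rho$, and all $\alpha_{\tau_i}\le\alpha_0$, then $\cost_e\ge\frac12\sum_i\alpha_{\tau_i}$.
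\item If the positions are independent and all have type $\tau$, then $\cost_e\ge2^{-r}\alpha_\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha=\max_i\alpha_{\tau_i}$. By Lemma~\ref{lem:gauss}(1) with $\eta=\rho$, the last sum in \eqref{eq:lonely} is at most $r^2\alpha^{2/(1+\rho)}$, which is at most $\alpha/2$ for small $\alpha$. For the second part, suppose by symmetry that $+1$ is at least as likely as $-1$. With probability at least $(\alpha_\tau/2)2^{-(k-1)}$, the first label is $+1$ and no other label is $-1$.
\end{proof}

\begin{lemma}\label{lem:I}
In class~I, for every rational $\eps\in(0,1/2]$ there is an $\Omega(\eps)$-sound model with planted value at most $\eps/2$.
\end{lemma}
\begin{proof}
Fix a rank $k$. There is one type, which takes the value $+1$ with probability $\theta$ and $-1$ otherwise. One edge has weight $1$ and is uniform over the good vectors. A second has weight $\eps$ and independent positions. The planted value is at most $\eps/k$, and soundness follows from Lemma~\ref{lem:iso}(2).
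\end{proof}

\begin{lemma}\label{lem:II}
In class~II, for every rational $\eps\in(0,1/2]$ there is an $\Omega(\sqrt\eps)$-sound model with planted value at most $\eps/2$.
\end{lemma}
\begin{proof}
There is one type, uniform on $\{\pm1\}$, and one edge of some rank $k$. Its first $k/2$ positions equal $y$ and the others equal $y'$, where $\Pr[y=y']=\eps$. The planted value is $\eps/k$. The two halves see Gaussian vectors $Z,Z'$ with cross-covariance $-(1-2\eps)I$.

Let $\hat x(Z)$ be a most likely label at $Z$. Given $Z$ and $Z'$, all positions take these labels with probability at least $3^{-r}$. Hence $\cost_e\ge3^{-r}\E|\hat x(Z)+\hat x(Z')|$.

Choose an odd $\ell=O(\eps^{-1/2})$, $\ell\ge3$, with $\cos(\pi/\ell)\ge1-2\eps$. The unit vectors in the plane at angles $j\pi(1-1/\ell)$ form a cycle of length $\ell$ with consecutive inner products $-\cos(\pi/\ell)$. After mixing in independent noise, they give Gaussian vectors $Z^0,\dots,Z^\ell=Z^0$ in which consecutive pairs are distributed as $(Z,Z')$. As $\ell$ is odd,
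\[
2|\hat x(Z^0)|\le\sum_{j=0}^{\ell-1}|\hat x(Z^j)+\hat x(Z^{j+1})|.
\]
So $\Pr[\hat x(Z)\ne0]\le3^r\ell\cdot\cost_e$.

If $\hat x(Z)=0$, then the expected cost given $Z,Z'$ is at least $3^{-r}\Pr[x_1\ne0\mid Z]$. To see this when $\hat x(Z')\ne0$, let all positions take their most likely labels. When $\hat x(Z')=0$, let the first label be the only non-zero one. Altogether, the density is at most $3^r(\ell+1)\cost_e$.
\end{proof}

\begin{lemma}\label{lem:IV}
In class~IV, there is $s>0$ such that $s$-sound models exist with arbitrarily small planted value.
\end{lemma}
\begin{proof}
Since $\pat$ is not rigid, one of the following two cases applies.

\emph{Case 1: some $\pat_k$ contains $(a,k-a)$ and $(a',k-a')$ with $a\ne a'$.} Take one type and one edge, whose distribution is uniform over the vectors with one of these two splits. The planted value is $0$. A linear function that is constant on these vectors has equal coefficients, as we see by exchanging a $+1$ and a $-1$. It then vanishes, because $a\neq a'$. So the correlation matrix is at least $\Lambda I$ for some $\Lambda>0$. If the density $\alpha$ is at most $\alpha_0$, then $\cost_e\ge\alpha/2$ by Lemma~\ref{lem:iso}(1). Otherwise some non-zero label has probability at least $\alpha_0/2$, and Lemma~\ref{lem:gauss}(2) gives $\cost_e\ge(\alpha_0/2)^{k/\Lambda}$.

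\emph{Case 2: some $\pat_k$ contains $(a,b)$ with $a+b<k$.} Let $q=(a+b-1)/(k-1)\in(0,1)$. Fix a small rational $m_0>0$ with $\rho\triangleq(\sqrt q+m_0)/(1-m_0)\in(0,1)$, and put $m_j=m_0q^j$. The types are $0,\dots,J$. Type $j$ is non-zero with probability $m_j$, and its two signs occur in proportion $a:b$.

Edge $j$ has weight $q^{-j}$. For $j<J$ its types are $(j,j+1,\dots,j+1)$. With probability $m_j$ its vector is uniform among those with split $(a,b)$ and a non-zero first entry, and otherwise it is zero. The choice of $q$ makes the marginals correct. Edge $J$ has $k$ independent positions of type $J$. Then $q^{-j}\le d(j)\le2kq^{-j}$, and only edge $J$ can be bad. So the planted value is at most $k/(J+1)$.

We check that any two positions $i<i'$ of an edge $j<J$ have correlation at most $\rho$. Consider functions $f(y_i)$ and $g(y_{i'})$, shifted so that $f(0)=g(0)=0$. Given either non-zero value of $y_i$, the probability that $y_{i'}\ne0$ is at most $q$. Hence $|\E fg|\le\sqrt q\,\|f\|_2\|g\|_2$. Also $|\E f|\le\sqrt{m_0}\|f\|_2$, so $\Var f\ge(1-m_0)\|f\|_2^2$, and likewise for $g$. The bound follows.

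Now fix a Gaussian labelling, and let $K=\sum_jq^{-j}\cost_j$. It suffices to show that $\sum_jq^{-j}\alpha_j=O(K)$, uniformly in $J$. Let $i$ be the last type with $\alpha_i>\alpha_0$, or $i=-1$ if there is none. By Lemma~\ref{lem:iso}(1),
\[
\sum_{j>i}q^{-j}\alpha_j\le2K .
\]
If $i=J$, then $q^{-i}=O(K)$ by Lemma~\ref{lem:iso}(2). If $0\le i<J$, then $\cost_i\ge\alpha_i-k\alpha_{i+1}$, because the first label is the only non-zero one with at least this probability. Hence $\alpha_0q^{-i}\le(1+2k)K$. In both cases $\sum_{j\le i}q^{-j}\alpha_j\le q^{-i}/(1-q)=O(K)$.
\end{proof}

\subsection{The model for class III}

The model is a chain of types that starts at almost constant distributions. We show that along the chain one sign must remain rare, while the bias of the types grows geometrically. At the end of the chain both signs are rare, and Lemma~\ref{lem:iso} applies.

\paragraph{Swap edges.}
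For a pair $(a,b)$ of $\pat$ and a rational $0<h\le ab/(a+b)$, the \emph{swap edge} $\mathcal S(a,b,h)$ has an upper group of $a$ positions, initially $+1$, and a lower group of $b$ positions, initially $-1$. Let $n_0=\min\{a,b\}$, and draw $K$ from the binomial distribution with $n_0$ trials and mean $h$. Then, independently in each group, flip $K$ uniformly chosen positions. The resulting vector is always good. All positions in a group have the same type.

In a group of size $g$, the indicator that a given position is flipped has variance $\mathsf v=(h/g)(1-h/g)$. The correlation matrix of the group has the all-ones eigenvector, with eigenvalue
\[
\Lambda=\frac{\Var K}{g\,\mathsf v}=\frac{1-h/n_0}{1-h/g}\in[1/r,1].
\]
By symmetry its other eigenvalues are equal, and hence at least $1$. So the matrix is at least $\Lambda I$, and its off-diagonal entries have absolute value at most $1-1/r$.

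Call either group the \emph{source} and the other the \emph{target}, and mark their parameters by subscripts $1$ and $2$. A source indicator minus $K/g_1$ is uncorrelated with all the target indicators, whose sum is $K$. So the correlation $\rho$ between one source position and the whole target group satisfies
\begin{equation}\label{eq:rho}
\rho^2=\frac{\Var K}{g_1^2\mathsf v_1}=\frac{\Lambda_1}{g_1}\ge r^{-2}.
\end{equation}
Taking the larger group as the source, we see that in a swap edge of rank at least $3$, any two positions have correlation at most $\max\{1-1/r,\,2^{-1/2}\}$. Let $\alpha_0$ be the constant of Lemma~\ref{lem:iso}(1) for this value. Finally, define the \emph{exponent}
\[
\ell\triangleq\frac{g_1^2\mathsf v_1}{g_2^2\mathsf v_2}=\frac{g_1\Lambda_2}{g_2\Lambda_1}\in[r^{-2},r^2].
\]

\begin{lemma}\label{lem:step}
For every $\xi\in(0,1/2]$ there is $t_0=t_0(\xi,r)\in(0,1)$ such that the following holds for all $0<t\le t_0$ and $\sigma\in\{\pm1\}$. Suppose that a swap edge has cost less than $t^{r^2}/2$, and that its source type receives the label $\sigma$ with probability at most $t$. Then its target type receives $-\sigma$ with probability at most $t^{(1-\xi)\ell}$.
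\end{lemma}
\begin{proof}
Suppose not, and let $p$ be the probability that all target positions receive $-\sigma$. By Lemma~\ref{lem:gauss}(2) and \eqref{eq:rho},
\[
p\ge t^{(1-\xi)\ell g_2/\Lambda_2}=t^{(1-\xi)/\rho^2}\ge t^{r^2}.
\]
Apply Lemma~\ref{lem:gauss}(1) with $\eta=\xi\rho^2$ to the target group and one source position. The probability that the whole target receives $-\sigma$ and this position receives $\sigma$ is at most
\[
p^{1/(1+\eta)}\,t^{\xi/(1+\xi)}\le p\cdot p^{-\eta}\,t^{\xi/(1+\xi)}\le p\cdot t^{\xi/(1+\xi)-\xi(1-\xi)}=p\cdot t^{\xi^3/(1+\xi)}.
\]
For small $t_0$ this is at most $p/(2r)$. So with probability at least $p/2$ the edge has the label $-\sigma$ but not the label $\sigma$. This contradicts the bound on its cost.
\end{proof}

\begin{lemma}\label{lem:III}
In class~III, for every $\eps\in(0,1/2]$ there is an $\Omega(1/\log(2/\eps))$-sound model with planted value at most $\eps/2$.
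\end{lemma}
\begin{proof}
Choose pairs $(a,b)$ and $(a',b')$ of $\pat$ with $\Gamma\triangleq a'b/(ab')>1$. Their ranks differ, so one of the ranks is at least $3$. For $0\le j\le J$, let
\[
p_j=\Gamma^{-j}\frac{a}{a+b},\qquad q_j=\Gamma^{-j}\frac{b}{a+b}.
\]
Type $A_j$ is $-1$ with probability $q_j$ and $+1$ otherwise. Type $B_j$ is $+1$ with probability $p_j$ and $-1$ otherwise. The types $A_0$ and $B_0$ have the same distribution, and we identify them. There are three kinds of edge, all of weight $1$:
\begin{itemize}\itemsep -2pt
\item for $0\le j\le J$, the edge $\mathcal S(a,b,bp_j)$ with upper type $A_j$ and lower type $B_j$;
\item for $1\le j\le J$, the edge $\mathcal S(a',b',b'p_{j-1})$ with upper type $A_j$ and lower type $B_{j-1}$;
\item a \emph{base edge} with $a$ positions of type $A_J$ and $b$ of type $B_J$, all independent.
\end{itemize}
The marginals are correct because $bp_j=aq_j$ and $b'p_{j-1}=a'q_j$. The parameters are in range because $p_j\le a/(a+b)<a'/(a'+b')$. Only the base edge can be bad, and this has probability at most $r\Gamma^{-J}$. So some $J=O(\log(2/\eps))$ with $J\ge1$ gives planted value at most $\eps/2$. Every degree is at most $3r$.

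We now fix constants. Choose $\xi\in(0,1/2]$ with $(1-\xi)^2\Gamma\ge1$, and set
\[
\alpha_1=\frac{(\alpha_0/2)^{r^2}}{2r},\qquad\alpha_2=\frac{(\alpha_1/2)^{r^2}}{2r}.
\]
Choose $t>0$ with $t^{1/(2r^2)}\le\min\{t_0,\alpha_1/2\}$, and let $c_0=\min\{\alpha_2/2,\ t^{r^4}/2,\ (t/2)^r\}$.

Consider a Gaussian labelling. If some edge has cost at least $c_0$, we are done, because $\sum_\tau d(\tau)\alpha_\tau=O(J)$. So assume that every edge has cost less than $c_0$.

\emph{Step 1: one sign is rare at $B_J$.} For some sign $\sigma$, type $A_J$ receives a label in $\{0,\sigma\}$ with probability at least $1/2$. If $B_J$ received $\sigma$ with probability more than $t$, the base edge would have cost at least $2^{-a}t^b\ge c_0$. Negating all labels changes no cost or density, so we may assume that $B_J$ receives $+1$ with probability at most $t$.

\emph{Step 2: both signs are rare at $B_0$.} Suppose that $B_j$ receives $+1$ with probability at most $t$. We apply Lemma~\ref{lem:step} from $B_j$ to $A_j$, with exponent $\ell$. It shows that $A_j$ receives $-1$ with probability at most $t'=t^{(1-\xi)\ell}$, where $t^{r^2}\le t'\le t^{1/(2r^2)}$. If $j\ge1$, we apply it again with $t'$, from $A_j$ to $B_{j-1}$, with exponent $\ell'$. We have
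\[
\ell\ell'=\frac{b^2p_j(1-p_j)}{a^2q_j(1-q_j)}\cdot\frac{a'^2q_j(1-q_j)}{b'^2p_{j-1}(1-p_{j-1})}=\Gamma\cdot\frac{1-p_j}{1-p_{j-1}}\ge\Gamma .
\]
Hence $B_{j-1}$ receives $+1$ with probability at most $t^{(1-\xi)^2\Gamma}\le t$. By induction this holds at $B_0$, and the first application then bounds the probability of $-1$ at $A_0=B_0$. So $B_0$ has density at most $2t^{1/(2r^2)}\le\alpha_1$.

\emph{Step 3: every density is small.} If the two groups of a swap edge have densities $\alpha$ and $\alpha'$, then its cost is at least $(\alpha'/2)^{r^2}-r\alpha$. Indeed, by Lemma~\ref{lem:gauss}(2) the second group receives one common non-zero label with probability at least $(\alpha'/2)^{r^2}$, and the first has a non-zero label with probability at most $r\alpha$. Since the cost is less than $c_0$,
\begin{equation}\label{eq:spread}
\alpha\le\alpha_i\quad\Longrightarrow\quad\alpha'\le\alpha_{i-1}\qquad(i=1,2).
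\end{equation}
The swap edges connect the types in a path $B_0,A_1,B_1,\dots,A_J,B_J$. Every type other than $B_J$ lies in swap edges of both ranks, and so in one of rank at least $3$. Suppose that such a type has density at most $\alpha_1$. By \eqref{eq:spread}, Lemma~\ref{lem:iso}(1) applies to that edge, so the density is in fact at most $2c_0\le\alpha_2$. By \eqref{eq:spread} again, the next type on the path has density at most $\alpha_1$. Starting from Step~2, we conclude that all densities are at most $\alpha_1\le\alpha_0$.

Lemma~\ref{lem:iso}(1) now applies to the base edge and to all swap edges of rank at least $3$. These cover every type, so the total cost is at least $\frac12\sum_\tau\alpha_\tau\ge\frac1{6r}\sum_\tau d(\tau)\alpha_\tau$.
\end{proof}

\begin{proof}[Proof of the second and third statements of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:I}, \ref{lem:II}, \ref{lem:IV} and~\ref{lem:III}, every pattern has an $\Omega(g_\pat(\eps))$-sound model with planted value at most $\eps/2$. The statements follow from Proposition~\ref{prop:hard}.
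\end{proof}

\section{Concluding remarks}

For bounded rank, and under the stated complexity assumptions, the way in which a component splits its edges determines how well it can be found. In every case an optimised graph reduction attains the best rate, so a non-linear operator can improve the worst-case guarantee by at most a factor depending on the pattern. We have not determined how the constants grow with the rank. Our algorithm also solves a semidefinite program, and it would be interesting to obtain the linear guarantee of class~I in nearly-linear time, for instance by a diffusion process.

\end{document}
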